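# A splitting method for separable convex programming with a linear rate governed by the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the splitting method of He, Tao and Yuan for linearly constrained separable convex programs so that it learns its own metrics. Each proximal subproblem is solved at two oppositely perturbed centres, and the difference of the solutions gives rank-one updates of the penalty and proximal matrices. We assume that a saddle point exists and that the subproblems are solved exactly; the block functions are otherwise arbitrary closed convex functions. Let $n$ be the total dimension of all blocks but the first, and let $M\ge1$ be a known bound on the norms of the constraint matrix and of a saddle point. With random perturbations and a small Tikhonov term, the last iterate is $\epsilon$-optimal and $\epsilon$-feasible with probability at least $1-\pi$ after $O((n+\log(\Lambda/\pi))\Lambda)$ iterations, where $\Lambda=\log(2M/\epsilon)$. A deterministic variant needs $O(n^2\Lambda)$ iterations. The hidden constants are absolute. For two blocks and small $\epsilon$, every deterministic method based on such subproblems needs $\Omega(n\log(1/\epsilon)/\log n)$ of them in the worst case.

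**Keywords:** convex programming; operator splitting methods; variable metric; linear convergence; iteration complexity.

## 1. Introduction

This paper concerns the convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, each $\theta_i$ is closed, proper and convex on $\mathbb R^{n_i}$, each $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{l\times n_i}$. We assume that the Lagrangian has a saddle point, and we write

$$n=n_2+\dots+n_m,\qquad s=\max_{i\ge2}n_i.$$

For $m=2$, the standard splitting method is the alternating direction method of multipliers (ADMM) of Glowinski & Marrocco (1975) and Gabay & Mercier (1976). Its direct extension to $m\ge3$ can diverge (Chen *et al.*, 2016). He *et al.* (2015) found a convergent extension that needs no correction step:

$$\begin{cases}
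x_1^{k+1}\in\operatorname{Argmin}\{\theta_1(x_1)-(\lambda^k)^TA_1x_1+\frac12\|A_1x_1+\sum_{i\ge2}A_ix_i^k-b\|_H^2\mid x_1\in\mathcal X_1\},\\
\tilde\lambda^k=\lambda^k-H(A_1x_1^{k+1}+\sum_{i\ge2}A_ix_i^k-b),\\
x_i^{k+1}=\operatorname{Argmin}\{\theta_i(x_i)-(\tilde\lambda^k)^TA_ix_i+\frac12\|x_i-x_i^k\|_{G_i}^2\mid x_i\in\mathcal X_i\},\quad i\ge2,\\
\lambda^{k+1}=\lambda^k-H(Ax^{k+1}-b).
\end{cases}\tag{1.2}$$

They take $G_i=\mu A_i^TH A_i$ with $\mu>m-1$, and prove an $O(1/t)$ rate for every positive definite penalty matrix $H$. This leaves open how $H$ should be chosen and how much a good choice can gain.

With fixed metrics, the general rates of ADMM are sublinear (see Davis & Yin, 2016). Linear rates are known under strong convexity and smoothness (Deng & Yin, 2016), error bounds (Hong & Luo, 2017), or local regularity conditions that include strict complementarity (Ding *et al.*, 2026). The contraction factor then depends on the data and can be arbitrarily close to one, even in small dimension.

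There are several approaches to choosing the metric. The self-adaptive rule of He *et al.* (2000) is analysed under summable changes of the penalty. Giselsson & Boyd (2017) optimize a fixed metric using curvature bounds. Verheijen *et al.* (2025) rescale diagonal penalties geometrically according to the active set, and Zaupa & Johansson (2026) prove an asymptotic superlinear rate for a rule of this kind. The online scaling of Zhang *et al.* (2026) converges linearly under a Polyak–Łojasiewicz-type condition. Lin *et al.* (2021) combine ADMM with a barrier for linear programming. To our knowledge, no method of type (1.2) has been shown to solve problems with general convex blocks in a number of iterations polynomial in the dimension and in $\log(1/\epsilon)$.

We give such a method. It keeps the structure of (1.2), solves each proximal subproblem twice with perturbed centres, and updates $H$ and $G_i$ by rank-one terms. With exact subproblem solutions and an upper bound on the initial distance to a saddle point, we prove the following.

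- With random perturbations, the Lagrangian gap obeys a geometric bound with ratio $1-c/\nu$ for $K$ iterations, with probability at least $1-Ke^{-\nu}$. Here $\nu\ge n$ is arbitrary and $c$ is absolute (Theorem 5.1). This variant has no correction step.
- A deterministic variant has ratio $1-c/(ns)$ for all iterations (Theorem 6.1).
- After a Tikhonov regularization, objective error and infeasibility fall below $\epsilon$ within the iteration bounds in the abstract (Theorem 7.1). The size of the data enters only through a logarithm.
- For $m=2$, no deterministic method that uses such subproblems, with any metrics, improves the order $n\log(1/\epsilon)$ by more than a factor $\log n$ (Theorem 7.3).

These results count subproblems. The learned metrics are in general dense, so a subproblem with a closed form for a scalar penalty may lose it. Cutting-plane methods reach a comparable number of oracle calls by different means (Vaidya, 1996; Jiang *et al.*, 2020). What is new is that a splitting iteration does so, with no stored cuts, barrier or master problem.

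The update resembles space dilation (Shor, 1985), covariance adaptation (Hansen & Ostermeier, 2001) and randomized Hessian estimation (Leventhal & Lewis, 2011). The perturbation is a form of randomized smoothing (Duchi *et al.*, 2012). The main new step is Lemma 4.2, which shows that the decrease obtained from the perturbed splitting step pays for the errors of the metric update.

Section 2 collects preliminaries and Section 3 states the method. Section 4 proves a one-step inequality, which Sections 5 and 6 apply to the two variants. Section 7 contains the complexity bounds, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Variational characterization

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. A saddle point $w^*=(x^*,\lambda^*)$ satisfies $x^*\in\mathcal X\cap\operatorname{dom}\theta$, $Ax^*=b$ and

$$\theta_i(x_i)-\theta_i(x_i^*)-(x_i-x_i^*)^TA_i^T\lambda^*\ge0\qquad\forall x_i\in\mathcal X_i,\ i=1,\dots,m.\tag{2.1}$$

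We fix one such point. The sum of the left-hand sides is the *Lagrangian gap*

$$\mathcal E(x)=\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b).$$

A point $x\in\mathcal X$ is an *$\epsilon$-solution* if $|\theta(x)-\theta(x^*)|\le\epsilon$ and $\|Ax-b\|\le\epsilon$. Norms without subscripts are Euclidean or spectral.

### 2.2 Two auxiliary facts

We write $\operatorname{prox}_f(z)=\operatorname{argmin}_t\{f(t)+\frac12\|t-z\|^2\}$. Both $\operatorname{prox}_f$ and $I-\operatorname{prox}_f$ are nonexpansive. The first lemma is a quantitative form of the paramonotonicity of subdifferentials (see Iusem, 1998).

**Lemma 2.1.** Let $f$ be closed and convex, with $f\ge0=f(0)$. Suppose that $\rho>0$ and $\bar g\pm\rho q\in\partial f(\bar a\pm\rho p)$. Put $\Gamma=\langle\bar a,\bar g\rangle+\rho^2\langle p,q\rangle$. Then $\langle p,q\rangle\ge0$, $0\le f(\bar a\pm\rho p)\le2\Gamma$, and

$$\rho\,|\langle\bar g,p\rangle|+\rho\,|\langle\bar a,q\rangle|\le\Gamma+2\rho^2\langle p,q\rangle.\tag{2.2}$$

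*Proof.* Put $a^\pm=\bar a\pm\rho p$ and $g^\pm=\bar g\pm\rho q$. Monotonicity gives $\langle p,q\rangle\ge0$. Since $f(0)=0$, we have $f^*\ge0$. By Fenchel's equality,

$$f(a^+)+f(a^-)+f^*(g^+)+f^*(g^-)=\langle a^+,g^+\rangle+\langle a^-,g^-\rangle=2\Gamma,$$

which proves the second assertion. The subgradient inequalities between $a^+$ and $a^-$ read

$$\pm\big(f(a^+)-f(a^-)\big)\ge\pm2\rho\langle\bar g,p\rangle-2\rho^2\langle p,q\rangle.$$

Hence $2\rho|\langle\bar g,p\rangle|\le f(a^+)+f(a^-)+2\rho^2\langle p,q\rangle$. The same argument for $f^*$ gives $2\rho|\langle\bar a,q\rangle|\le f^*(g^+)+f^*(g^-)+2\rho^2\langle p,q\rangle$. Adding the two proves (2.2). □

**Lemma 2.2.** Let $\zeta$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $\xi$ be an odd, 1-Lipschitz function of $\zeta$. Then

$$\mathbb E\,e^{\gamma\xi}\le e^{\gamma^2}\quad(\gamma\in\mathbb R),\qquad \mathbb E\exp\big(\tfrac18\xi^2\mathbf 1_{\{|\xi|>10\}}\big)\le1+1.5\cdot10^{-5}.$$

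*Proof.* For $d\ge2$, a centred $L$-Lipschitz function $F$ on the unit sphere satisfies $\mathbb E e^{\gamma F}\le\exp(\gamma^2L^2/(2(d-1)))$. This is Herbst's bound under the spherical logarithmic Sobolev inequality (Bakry *et al.*, 2014, Sections 5.4 and 5.7). Taking $L=\sqrt d$ gives the first claim. For $d=1$, use $\cosh\gamma\le e^{\gamma^2}$.

It follows that $\mathbb P(|\xi|>t)\le2e^{-t^2/4}$. Integration by parts bounds the second expectation by

$$1+2e^{-100/8}+\int_{10}^\infty\frac t2e^{-t^2/8}\,dt=1+4e^{-12.5}\le1+1.5\cdot10^{-5}.\qquad\square$$

## 3. The new method

There is a randomized variant R and a deterministic variant D. Their parameters are as follows, where $\nu\ge n$ is free.

| Variant | $\eta$ | $\tau$ | $\omega$ |
|---|---|---|---|
| R | $10^{-8}/\nu$ | $20$ | $1$ |
| D | $10^{-5}/(ns)$ | $\sqrt{2s}$ | $2$ |

The constants are chosen to keep the proofs short. Given $R_0>0$, put

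$$\kappa=24\eta,\qquad R_k=(1-\eta/2)^{k/2}R_0,\qquad\rho_k=\omega\kappa\tau R_k.$$

The method uses directions $\zeta_i^k\in\mathbb R^{n_i}$ for $i\ge2$.

- In variant R, they are independent, and $\zeta_i^k$ is uniform on the sphere of radius $\sqrt{n_i}$.
- In variant D, let $j=1+(k\bmod s)$. Then $\zeta_i^k=\sqrt s\,e_j$ if $j\le n_i$, and $\zeta_i^k=0$ otherwise.

From now on, sums over $i$ run from $2$ to $m$ unless stated otherwise.

**Algorithm: a splitting method with learned metrics for (1.1)**

**Step 0.** Choose $x_2^0,\dots,x_m^0,\lambda^0$, a matrix $H_0\succ0$ and nonsingular $L_{i,0}\in\mathbb R^{n_i\times n_i}$. With the notation $G_{i,k}=(L_{i,k}L_{i,k}^T)^{-1}$, require for $k=0$ that

$$\omega\sum_iA_iG_{i,k}^{-1}A_i^T\preceq H_k^{-1}.\tag{3.1}$$

**Step 1.** Compute $x_1^{k+1}$ as in (1.2) with $H=H_k$.

**Step 2.** Compute $\tilde\lambda^k$ as in (1.2) with $H=H_k$.

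**Step 3.** For $i=2,\dots,m$ and both signs, compute in parallel

$$x_i^{k,\pm}=\operatorname{Argmin}\big\{\theta_i(x_i)-(\tilde\lambda^k)^TA_ix_i+\tfrac12\|x_i-x_i^k\mp\rho_kL_{i,k}\zeta_i^k\|_{G_{i,k}}^2\ \big|\ x_i\in\mathcal X_i\big\}.$$

Set $x_i^{k+1}=x_i^{k,+}$ in variant R, and $x_i^{k+1}=\frac12(x_i^{k,+}+x_i^{k,-})$ in variant D.

**Step 4.** Set $\lambda^{k+1}=\lambda^k-H_k(Ax^{k+1}-b)$.

**Step 5.** With $h_i=(x_i^{k,+}-x_i^{k,-})/(2\rho_k)$ and $p_i=L_{i,k}^{-1}h_i$, set

$$L_{i,k+1}=\sqrt{1-\eta}\,L_{i,k}(I+\kappa p_ip_i^T)^{1/2},\qquad H_{k+1}^{-1}=(1-\eta)\Big(H_k^{-1}+\omega\kappa\sum_iA_ih_ih_i^TA_i^T\Big).$$

We assume that Step 1 has a solution, as it does when $A_1$ has full column rank or $\theta_1$ is strongly convex. All subproblems are solved exactly.

**Remark 3.1.** Step 5 gives $G_{i,k+1}^{-1}=(1-\eta)(G_{i,k}^{-1}+\kappa h_ih_i^T)$. The metric is thus softened in directions in which the block follows the perturbation, and slowly stiffened in all others. The difference of the two sides of (3.1) is multiplied by $1-\eta$, so (3.1) holds for every $k$. With the Sherman–Morrison formula, Step 5 costs $O(\sum_i(l+n_i)^2)$ operations.

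**Remark 3.2.** Suppose that $A_2,\dots,A_m$ have full column rank. In variant R, the matrices $G_{i,0}=\mu A_i^TH_0A_i$ satisfy (3.1) whenever $\mu\ge m-1$, so the method can start from the metrics of (1.2). If $m=2$ and $\mu=1$, the Sherman–Morrison formula gives $G_{2,k}=A_2^TH_kA_2$ for all $k$. Variant R is then ADMM with penalty $H_k$ and a perturbed multiplier in its second subproblem.

## 4. Some properties

We measure the distance to $w^*$ in the current metrics:

$$\Phi_k=\sum_i\|x_i^k-x_i^*\|_{G_{i,k}}^2+\|\lambda^k-\lambda^*\|_{H_k^{-1}}^2.$$

Fix an iteration and drop the index $k$ from the matrices and parameters. Define

$$a_i=L_i^{-1}(x_i^k-x_i^*),\qquad a_i^\pm=L_i^{-1}(x_i^{k,\pm}-x_i^*),\qquad a_i'=L_i^{-1}(x_i^{k+1}-x_i^*).$$

Let $y,\tilde y,y'$ be the images of $\lambda^k,\tilde\lambda^k,\lambda^{k+1}$ under $\lambda\mapsto H^{-1/2}(\lambda-\lambda^*)$. A vector without a block index stacks the blocks $2,\dots,m$. Put

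$$u=H^{1/2}A_1(x_1^{k+1}-x_1^*),\qquad B=H^{1/2}(A_2L_2,\dots,A_mL_m).$$

By (3.1), $\|B\|^2\le1/\omega\le1$.

Let $f_i(t)$ be the left-hand side of (2.1) at $x_i=x_i^*+L_it$, with value $+\infty$ if $x_i\notin\mathcal X_i$. Then $f_i\ge0=f_i(0)$. With $f(t)=\sum_if_i(t_i)$, Steps 2–4 become

$$\tilde y=y-u-Ba,\qquad a^\pm=\operatorname{prox}_f(a+B^T\tilde y\pm\rho\zeta),\qquad y'=\tilde y-B(a'-a).\tag{4.1}$$

Set

$$\bar a=\tfrac12(a^++a^-),\quad d=\bar a-a,\quad\bar y=\tilde y-Bd,\quad\bar g=B^T\tilde y-d,\quad q=\zeta-p.$$

Then $a^\pm=\bar a\pm\rho p$ and $\bar g\pm\rho q\in\partial f(a^\pm)$, so Lemma 2.1 applies to every block. In particular, $\|p_i\|^2+\|q_i\|^2\le\|\zeta_i\|^2\le s$. With $\chi=1$ in variant R and $\chi=0$ in variant D,

$$a'=\bar a+\chi\rho p,\qquad y'=\bar y-\chi\rho Bp.\tag{4.2}$$

Finally, put

$$N=\rho^2\|\zeta\|^2,\qquad\Gamma=\langle\bar a,\bar g\rangle+\rho^2\langle p,q\rangle,\qquad D=\|d\|^2-\|Bd\|^2,\qquad\Delta=2\langle u,\tilde y\rangle+2\Gamma+D.$$

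The first lemma adapts the contraction argument of He *et al.* (2015) to the perturbed step.

**Lemma 4.1.** The three terms of $\Delta$ are nonnegative, and

$$\|\bar a\|^2+\|\bar y\|^2\le\Phi_k-\Delta+\tfrac12N,\qquad\mathcal E(x^{k+1})\le\Delta\le\Phi_k+\tfrac12N.\tag{4.3}$$

*Proof.* We have $\Gamma\ge0$ by Lemma 2.1, and $D\ge0$ because $\|B\|\le1$. Test the optimality condition of Step 1 at $x_1^*$ and use (2.1). This gives

$$0\le\theta_1(x_1^{k+1})-\theta_1(x_1^*)-(x_1^{k+1}-x_1^*)^TA_1^T\lambda^*\le\langle u,\tilde y\rangle.$$

Lemma 2.1 and convexity give $f(a')\le2\Gamma$. Hence $\mathcal E(x^{k+1})\le\Delta$.

Since $d=B^T\tilde y-\bar g$ and $\bar y-y=-u-B\bar a$,

$$\begin{aligned}
\|\bar a\|^2-\|a\|^2&=2\langle\bar a,B^T\tilde y-\bar g\rangle-\|d\|^2,\\
\|\bar y\|^2-\|y\|^2&=-2\langle\tilde y,u+B\bar a\rangle+\|Bd\|^2-\|y-\tilde y\|^2.
\end{aligned}$$

The right-hand sides add up to at most $-\Delta+2\rho^2\langle p,q\rangle$, and $\langle p,q\rangle\le\|\zeta\|^2/4$. This proves the first inequality in (4.3), which implies the last. □

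The update of the metrics would be harmless if $p_i$ were orthogonal to the dual error and $q_i$ to the primal error. The deviations from this are

$$\alpha_i=\langle a_i',q_i\rangle,\qquad\beta_i=\langle(B^Ty')_i,p_i\rangle.$$

They are controlled by the decrease $\Delta$.

**Lemma 4.2.** We have $\ \rho\sum_i(|\alpha_i|+|\beta_i|)\le\frac12\Delta+\frac32N$.

*Proof.* Summing (2.2) over the blocks gives

$$\rho\sum_i\big(|\langle\bar a_i,q_i\rangle|+|\langle\bar g_i,p_i\rangle|\big)\le\Gamma+2\rho^2\langle p,q\rangle.$$

By (4.2), replacing $\bar a$ by $a'$ adds at most $\rho^2\langle p,q\rangle$ to the left-hand side. Next,

$$B^Ty'-\bar g=(I-B^TB)d-\chi\rho B^TBp.$$

Since $0\preceq I-B^TB\preceq I$, this vector has norm at most $\sqrt D+\rho\|p\|$. Replacing $\bar g$ by $B^Ty'$ therefore adds at most

$$\rho\|p\|\big(\sqrt D+\rho\|p\|\big)\le\tfrac12D+\tfrac32\rho^2\|p\|^2.$$

The total is at most $\Gamma+\frac12D+\frac32\rho^2(\|p\|^2+2\langle p,q\rangle)\le\frac12\Delta+\frac32N$. □

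**Theorem 4.3.** Let $J$ be the sum of the squares of those $\alpha_i$ and $\beta_i$ whose absolute value exceeds $\tau R_k$. Then

$$\begin{aligned}
\Phi_{k+1}\le{}&(1-\eta)\Phi_k-\tfrac14\Delta+3\eta\Big(\|a'\|^2-2\sum_i\langle a_i',\zeta_i\rangle^2\Big)\\
&+(2+2\chi)N+\omega\kappa J+2\chi(1-\eta)\rho\langle\bar a-B^T\bar y,p\rangle.
\end{aligned}\tag{4.4}$$

*Proof.* By Step 5 and the Sherman–Morrison formula,

$$\Phi_{k+1}=\frac1{1-\eta}\sum_i\Big(\|a_i'\|^2-\frac{\kappa\langle a_i',p_i\rangle^2}{1+\kappa\|p_i\|^2}\Big)+(1-\eta)\Big(\|y'\|^2+\omega\kappa\sum_i\beta_i^2\Big).$$

We have $1\le(1-\eta)^{-1}\le1+2\eta$ and $\kappa\|p_i\|^2\le\kappa s\le1$. Also $\langle a_i',p_i\rangle^2\ge\frac12\langle a_i',\zeta_i\rangle^2-\alpha_i^2$. Since $\kappa=24\eta$,

$$\Phi_{k+1}\le(1-\eta)(\|a'\|^2+\|y'\|^2)+3\eta\|a'\|^2-6\eta\sum_i\langle a_i',\zeta_i\rangle^2+\omega\kappa\sum_i(\alpha_i^2+\beta_i^2).$$

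If $|z|\le\tau R_k$, then $\omega\kappa z^2\le\rho|z|$. By Lemma 4.2, the last term is therefore at most $\frac12\Delta+\frac32N+\omega\kappa J$. Finally, (4.2) and (4.3) give

$$\|a'\|^2+\|y'\|^2\le\Phi_k-\Delta+(\tfrac12+2\chi)N+2\chi\rho\langle\bar a-B^T\bar y,p\rangle.$$

Substitution, together with $\eta\le\frac14$, proves (4.4). □

## 5. Convergence

We first analyse the randomized variant.

**Theorem 5.1.** Run variant R with $\nu\ge n$ and $R_0^2\ge2\Phi_0$. For every $K\ge1$, with probability at least $1-Ke^{-\nu}$,

$$\Phi_k\le(1-\eta/2)^kR_0^2\quad\text{and}\quad\mathcal E(x^{k+1})\le2(1-\eta/2)^kR_0^2\qquad(0\le k\le K),$$

where $\eta=10^{-8}/\nu$.

*Proof.* Put $Y_k=\Phi_k/R_k^2$, and let $\mathbb E_k$ denote expectation conditional on $\zeta^0,\dots,\zeta^{k-1}$. The main task is to show that

$$\mathbb E_k\,e^{2\nu Y_{k+1}}\le(1-\eta/2)\,e^{2\nu Y_k}+(\eta/2)\,e^\nu\qquad\text{whenever }Y_k\le1.\tag{5.1}$$

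By homogeneity, take $R_k=1$. Then $\rho=480\eta$ and $N=\rho^2n\le0.0024\,\eta$.

*(1) Comparison with the unperturbed step.* Define

$$a^\circ=\operatorname{prox}_f(a+B^T\tilde y),\qquad c^\circ=B^T\big(\tilde y-B(a^\circ-a)\big).$$

These vectors do not depend on $\zeta$. Lemma 4.1 with $\zeta=0$ gives $\|a^\circ\|^2+\|c^\circ\|^2\le1$. By nonexpansiveness, each of

$$a'-a^\circ,\qquad\bar a-a^\circ,\qquad B^Ty'-c^\circ,\qquad B^T\bar y-c^\circ$$

has norm at most $\sqrt N$. The last term of (4.4) is thus at most $U_1+4N$, where

$$U_1=2(1-\eta)\rho\langle a^\circ-c^\circ,p\rangle.$$

Next use $\frac34z^2-3e^2\le(z+e)^2\le\frac32z^2+3e^2$. The third term of (4.4) is at most $U_2+9\eta N+18\eta sN\le U_2+N$, where

$$U_2=\tfrac92\eta\,(\|a^\circ\|^2-X),\qquad X=\sum_i\langle a_i^\circ,\zeta_i\rangle^2.$$

With $U_3=\kappa J$, we obtain

$$\Phi_{k+1}\le(1-\eta)Y_k+9N+U_1+U_2+U_3.\tag{5.2}$$

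*(2) Exponential moments.* Let $\gamma=6\nu/(1-\eta/2)$. Then $\gamma\le7\nu$ and $\gamma\eta\le7\cdot10^{-8}$.

By (4.1), $p_i$ and $q_i$ are odd, 1-Lipschitz functions of $\zeta_i$ alone. Lemma 2.2, independence of the blocks and $\|a^\circ-c^\circ\|^2\le2$ give

$$\log\mathbb E_ke^{\gamma U_1}\le8\gamma^2\rho^2\le0.13\,\gamma\eta.$$

We have $\mathbb E_kX=\|a^\circ\|^2$ and $\mathbb E_k\langle a_i^\circ,\zeta_i\rangle^4\le3\|a_i^\circ\|^4$. Minkowski's inequality gives $\mathbb E_kX^2\le3$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$\log\mathbb E_ke^{\gamma U_2}\le\tfrac32\big(\tfrac92\gamma\eta\big)^2\le0.001\,\gamma\eta.$$

For $U_3$, let $z$ be one of the numbers $\alpha_i,\beta_i$, and let $z^\circ$ be the corresponding number $\langle a_i^\circ,q_i\rangle$ or $\langle c_i^\circ,p_i\rangle$. Write $z^\circ=r_z\xi_z$, where $r_z$ is $\|a_i^\circ\|$ or $\|c_i^\circ\|$, and $\xi_z$ is odd and 1-Lipschitz in $\zeta_i$. Then $\sum_zr_z^2\le1$ and $|z-z^\circ|\le\sqrt{Nn}\le10$.

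If $|z|>20$, it follows that $|\xi_z|\ge|z^\circ|>10$ and $|z|\le2|z^\circ|$. Therefore

$$\frac J{32}\le\sum_zr_z^2\cdot\tfrac18\xi_z^2\mathbf 1_{\{|\xi_z|>10\}}.$$

Convexity of the exponential and Lemma 2.2 give $\mathbb E_ke^{J/32}\le1+1.5\cdot10^{-5}$. As $32\gamma\kappa\le1$, Jensen's inequality yields

$$\log\mathbb E_ke^{\gamma U_3}\le32\gamma\kappa\cdot1.5\cdot10^{-5}\le0.012\,\gamma\eta.$$

Now $2\nu Y_{k+1}=\frac\gamma3\Phi_{k+1}$. Apply Hölder's inequality with three equal exponents to (5.2):

$$\log\mathbb E_ke^{2\nu Y_{k+1}}\le\frac\gamma3\big((1-\eta)Y_k+0.17\,\eta\big)\le\Big(1-\frac\eta2\Big)2\nu Y_k+\frac\eta2\,\nu.$$

Convexity of the exponential gives (5.1).

*(3) First exit.* Let $\Omega_k$ be the event that $Y_j\le1$ for all $j<k$. Since $Y_0\le\frac12$, induction with (5.1) gives $\mathbb E[e^{2\nu Y_k}\mathbf 1_{\Omega_k}]\le e^\nu$. By Markov's inequality, $\mathbb P(\Omega_k\cap\{Y_k>1\})\le e^{-\nu}$. Summing over $k=1,\dots,K$ proves the bound on $\Phi_k$. The bound on $\mathcal E$ follows from (4.3). □

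## 6. Further discussion of convergence

Randomness and the finite horizon can both be removed, at the cost of a factor $s$ and of averaging the two solutions in Step 3.

**Theorem 6.1.** Run variant D with $R_0^2\ge\Phi_0$. Then, for every $k\ge0$,

$$\max\{\Phi_k,\ \mathcal E(x^{k+1})\}\le2(1-\eta/2)^kR_0^2,\qquad\eta=\frac{10^{-5}}{ns}.$$

*Proof.* We restore the index $k$ on the quantities of Section 4. Consider a sweep $k=k_0,\dots,k_0+s-1$, where $s$ divides $k_0$. Sums over $k$ refer to this sweep. Write $\hat R=R_{k_0}$ and assume inductively that $\Phi_{k_0}\le\hat R^2$. Note that $\eta s^2\le10^{-5}$. Since $\sum_k\|\zeta^k\|^2=sn$,

$$\sum_kN_k\le(48\eta)^2\cdot2s\cdot sn\,\hat R^2\le0.05\,\eta s\hat R^2.\tag{6.1}$$

*(1) Bounds within the sweep.* We claim that

$$\Phi_k+\tfrac12N_k\le1.01\hat R^2\le2R_k^2.\tag{6.2}$$

The second inequality holds because $\eta s\le10^{-5}$. The first holds at $k_0$ by (6.1). If it holds at $k$, then (4.3) gives $\|\bar a^k\|^2+\|\bar y^k\|^2\le1.01\hat R^2$. Hence $|\alpha_i|,|\beta_i|\le\sqrt{2s}\,R_k$, so $J=0$, and (4.4) gives

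$$\Phi_{k+1}\le\Phi_k+4\eta\hat R^2+2N_k.$$

By (6.1), $\sum_k(4\eta\hat R^2+2N_k)\le0.01\hat R^2$. This proves (6.2) by induction. It also shows that

$$\Phi_k\ge\Phi_{k_0+s}-0.01\hat R^2\tag{6.3}$$

throughout the sweep.

*(2) Variation of the primal error.* By Step 5, $\bar a^{k+1}=P_k\bar a^k+d^{k+1}$, where $P_k$ is block diagonal with blocks $(1-\eta)^{-1/2}(I+\kappa p_ip_i^T)^{-1/2}$. Thus $\|P_k-I\|\le12\eta s$. Since $\omega=2$, we also have $\|d^k\|^2\le2D_k\le2\Delta_k$. Consequently

$$V:=\sum_{k=k_0}^{k_0+s-2}\|\bar a^{k+1}-\bar a^k\|\quad\text{satisfies}\quad V^2\le4s\sum_k\Delta_k+10^{-7}\hat R^2.\tag{6.4}$$

Form a vector $\hat a$ by taking coordinate $j$ of each block from $\bar a^{k_0+j-1}$. Then

$$\sum_k\sum_i\langle\bar a_i^k,\zeta_i^k\rangle^2=s\|\hat a\|^2.$$

Each coordinate of $\hat a-\bar a^k$ is bounded in absolute value by the total variation of that coordinate over the sweep. Hence $\|\hat a-\bar a^k\|\le V$ and $\|\bar a^k\|^2\le2\|\hat a\|^2+2V^2$. The third terms of (4.4) therefore sum to at most $6\eta sV^2$.

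*(3) Contraction.* Sum (4.4) over the sweep, and use (6.1), (6.3), (6.4) and $24\eta s^2\le\frac14$. The result is

$$(1+\eta s)\Phi_{k_0+s}\le(1+\tfrac14\eta s)\hat R^2.$$

Thus $\Phi_{k_0+s}\le(1-\eta s/2)\hat R^2\le R_{k_0+s}^2$, which closes the induction. The theorem follows from (6.2) and (4.3). □

**Remark 6.2.** If $\theta$ is $\sigma$-strongly convex on $\mathcal X$, then $\mathcal E(x)\ge\frac\sigma2\|x-x^*\|^2$. Theorem 6.1 then gives R-linear convergence of $x^k$ in the Euclidean norm, with a ratio independent of $\sigma$. In general, a small gap does not imply near-feasibility, and $\Phi_k$ is measured in a changing metric. The next section deals with both points.

## 7. Iteration complexity

### 7.1 An upper bound

Because the rate does not depend on a modulus of convexity, regularization costs only a constant factor. For $\delta>0$, consider

$$\min\Big\{\theta(x)+\frac\delta2\|x\|^2+\frac1{2\delta}\|z\|^2\ \Big|\ Ax+z=b,\ x\in\mathcal X\Big\}.\tag{7.1}$$

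With $(x_1,z)$ as first block, this has the form (1.1) with the same $n$ and $s$. Every subproblem has a unique solution. After $z$ is eliminated, each minimizes one $\theta_i$ plus a positive definite quadratic over $\mathcal X_i$.

**Theorem 7.1.** Suppose that (1.1) has a saddle point $w^*$. Let $M\ge\max\{1,\|A\|,\|w^*\|\}$, $0<\epsilon\le1$ and $\Lambda=\log(2M/\epsilon)$. Apply the algorithm to (7.1), starting from the origin, with

$$\delta=\frac\epsilon{2M^2},\qquad H_0=I,\qquad G_{i,0}=2M^2I,\qquad R_0=2M^2,$$

and let $K=\lceil20\Lambda/\eta\rceil$.

(a) In variant D, $x^{K+1}$ is an $\epsilon$-solution of (1.1), and $K=O(ns\Lambda)$.

(b) In variant R, let $0<\pi\le\frac12$ and $\nu=n+2\log(3\cdot10^9\Lambda/\pi)$. Then $x^{K+1}$ is an $\epsilon$-solution of (1.1) with probability at least $1-\pi$, and

$$K=O\big((n+\log(\Lambda/\pi))\,\Lambda\big).$$

*Proof.* Let $x_\delta$ minimize $\theta(x)+\frac\delta2\|x\|^2+\frac1{2\delta}\|Ax-b\|^2$ over $\mathcal X$. Put $z_\delta=b-Ax_\delta$ and $\lambda_\delta=z_\delta/\delta$. These form a saddle point of (7.1), and

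$$\theta(x)-\theta(x_\delta)+(x-x_\delta)^T(\delta x_\delta-A^T\lambda_\delta)\ge0\qquad\forall x\in\mathcal X.\tag{7.2}$$

Take $x=x^*$ and add the inequality $\mathcal E(x_\delta)\ge0$. For $w_\delta=(x_\delta,\lambda_\delta)$ this gives $\langle w^*-w_\delta,w_\delta\rangle\ge0$, so $\|w_\delta\|\le M$. Hence $\Phi_0\le2M^4=R_0^2/2$ for (7.1). Condition (3.1) also holds.

Apply Theorem 6.1 or Theorem 5.1 to (7.1). In case (b), the failure probability is at most $3\cdot10^9\Lambda\nu e^{-\nu}\le\pi$, because $\nu\le e^{\nu/2}$. Outside this event, the Lagrangian gap of (7.1) at iterate $K+1$ is at most

$$8M^4e^{-\eta K/2}\le8M^4\Big(\frac\epsilon{2M}\Big)^{10}\le\frac{\delta^3}2.$$

The contribution of $z$ to this gap is $\|z-z_\delta\|^2/(2\delta)\ge0$. So $x=x^{K+1}$ satisfies

$$\theta(x)+\tfrac\delta2\|x\|^2-\theta(x_\delta)-\tfrac\delta2\|x_\delta\|^2-\lambda_\delta^TA(x-x_\delta)\le\tfrac12\delta^3.\tag{7.3}$$

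By (7.2), the left-hand side is at least $\frac\delta2\|x-x_\delta\|^2$. Therefore $\|x-x_\delta\|\le\delta$, and $\|Ax-b\|\le2M\delta=\epsilon/M$. Since $\mathcal E(x)\ge0$, it follows that $\theta(x)\ge\theta(x^*)-\epsilon$.

Finally, $\theta(x_\delta)+\frac\delta2\|x_\delta\|^2\le\theta(x^*)+\frac\delta2M^2$ by the definition of $x_\delta$. With (7.3), this gives $\theta(x)\le\theta(x^*)+2M^2\delta=\theta(x^*)+\epsilon$. □

**Remark 7.2.** The bound $M$ need not be known. Restart variant D with $\epsilon_j=2^{-2^j}$ and $M_j=1/\epsilon_j$. Run $j$ takes $O(ns2^j)$ iterations, and it returns an $\epsilon_j$-solution once $M_j\ge M$. For all large $t$, the latest output after $t$ iterations in total is therefore an $e^{-ct/(ns)}$-solution, with $c>0$ absolute.

### 7.2 A lower bound

Consider the two-block problem

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid x_1-x_2=0,\ x_1,x_2\in\mathbb R^n\}.\tag{7.4}$$

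A *query* consists of $i\in\{1,2\}$, a vector $c$ and any matrix $G\succ0$. Its *answer* is the minimizer of $\theta_i(x)-c^Tx+\frac12\|x\|_G^2$, together with the value of $\theta_i$ there. The proof below combines the alternating chains of Woodworth & Srebro (2016) with the repeated localization of Nemirovsky & Yudin (1983).

**Theorem 7.3.** Let $n\ge4$ and $0<\epsilon<\frac12$. Suppose that a deterministic method accesses $\theta_1,\theta_2$ only through queries. Suppose also that it returns an $\epsilon$-solution of every instance of (7.4) with finite convex functions and a saddle point of norm at most one. Then on some such instance it makes at least

$$\big(\lfloor n/2\rfloor-1\big)\,S,\qquad S=\Big\lfloor\frac{\log(1/(2\epsilon))}{10\log n}\Big\rfloor,$$

queries.

*Proof.* We build the functions while answering. An answer remains correct if the function is later increased without changing its value at the answer point.

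Put $T=\lfloor n/2\rfloor$, $Q=1+2T^2$ and $\sigma=(8QT)^{-1/2}$. We work in stages of $T-1$ queries. Between stages we keep convex functions $\theta_i$, a point $\hat x$, affine functions $\ell_i$ with $\ell_1+\ell_2$ constant, and numbers $\gamma,r>0$, such that for $i=1,2$:

1. $\theta_i(x)\ge\ell_i(x)+\gamma\|x-\hat x\|^2$ for all $x$;
2. $\theta_i(x)\le\ell_i(x)+\gamma Q\|x-\hat x\|^2$ when $\|x-\hat x\|\le r$;
3. all earlier answer points are at distance at least $r$ from $\hat x$.

Then $(\hat x,\hat x,\nabla\ell_1)$ is a saddle point. Initially, take $\theta_i(x)=\|x\|^2$, $\hat x=0$, $\ell_i=0$ and $\gamma=r=1$.

*One stage.* By translating, subtracting $\ell_i$ and rescaling, assume that $\hat x=0$, $\ell_i=0$ and $\gamma=r=1$. For orthonormal $v_1,\dots,v_T$, write $\xi_j=v_j^Tx$ and $\xi_0=\sigma$, and define

$$\psi_i(x)=\frac12+\frac1{4Q}\Big(\|x\|^2+T^2\sum_{1\le j\le T,\ j\equiv i\ (\mathrm{mod}\ 2)}(\xi_j-\xi_{j-1})^2\Big).$$

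The new functions will be $\max\{\theta_i,\psi_i\}$. For $\|x\|\ge1$,

$$\psi_i(x)\le\tfrac12+\tfrac14(\|x\|^2+\sigma^2)\le\|x\|^2\le\theta_i(x),$$

so the answers of earlier stages are preserved.

The $v_j$ are fixed one at a time. Each is chosen orthogonal to its predecessors and to all answer points already given in this stage, which is possible because $2T-2<n$.

Suppose that $v_1,\dots,v_t$ are fixed when function $i$ is queried. If $t\not\equiv i\pmod2$, fix one more vector and increase $t$. Answer for $\max\{\theta_i,\psi_i\}$ with the terms $j>t$ omitted. Those terms involve only vectors that will be orthogonal to the answer point. They vanish there and are nonnegative elsewhere, so the answer is correct. At the end of the stage, fix the remaining vectors. Then $v_T$ is orthogonal to every answer point of the stage.

The minimizer $x'$ of $\psi_1+\psi_2$ lies in the span of the $v_j$, and its coordinates satisfy

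$$T^2(\xi_{j-1}-\xi_j)=2(\xi_j+\dots+\xi_T),\qquad j=1,\dots,T.$$

They are therefore positive and decreasing, with $\xi_{j-1}\le(1+2/T)\xi_j$. Hence $\xi_T\ge e^{-2}\sigma\ge\sigma/8$ and $\|x'\|\le\sqrt T\sigma\le\frac18$. All answer points so far are thus at distance at least $\sigma/8$ from $x'$.

On the ball of radius $\sigma/8$ about $x'$, we have $\theta_i\le4QT\sigma^2=\frac12\le\psi_i$. Properties 1–3 consequently hold for the new functions with centre $x'$, the tangent planes of $\psi_i$ at $x'$, $\gamma=1/(4Q)$ and $r=\sigma/8$.

*Conclusion.* Each stage multiplies $\gamma r^2$ by $(2048Q^2T)^{-1}\ge n^{-10}$. In the normalized variables, $\|\nabla\psi_1(x')\|\le\frac14\sigma+\frac12\|x'\|\le\frac18$. In the original variables, a stage therefore changes $\hat x$ and $\nabla\ell_1$ by at most $r/8$ each. Since $r$ at least halves, both keep norm at most $\frac14$.

Suppose that the method stops after fewer than $(T-1)S$ queries. Treat its output $x_1$ as one more answer point and complete the current stage. By properties 1 and 3, the output satisfies

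$$\mathcal E(x)\ge\gamma r^2\ge n^{-10S}\ge2\epsilon.$$

An $\epsilon$-solution satisfies $\mathcal E(x)\le\frac54\epsilon$, which is a contradiction. □

## 8. Conclusions

The penalty and proximal matrices of the He–Tao–Yuan method can be learned from one extra solution of each proximal subproblem. With exact subproblems and a small regularization, the resulting iteration count is logarithmic in the accuracy for every problem (1.1) with a saddle point. It is linear in the dimension for the randomized variant and at most quadratic for the deterministic one.

The lower bound covers deterministic methods only, so it does not prove that variant R is optimal among randomized methods. Our constants are very conservative, and we report no numerical experiments. Inexact subproblem solutions and finite precision are not analysed here.
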